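\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{One Dimension per Property: A Short Proof of the Limitations of Epistemic Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When vectors stand for sets of known properties, it is natural to ask that pooling two vectors should produce the union of their sets. Schockaert showed that, for averaging, summation, max-pooling and the Hadamard product, encoding all sets in this way takes at least one dimension per property. His proof first determines the shape of the regions in which a property holds or fails. We give a direct proof, of about half a page, which needs no description of these regions. It rests on one observation: a vector that has a property cannot be pooled into a vector that lacks it. The proof covers all four operators and both the strict and the weak semantics, and it uses nothing beyond linear independence and counting. The same lemma yields the lower bound for weighted epistemic states. We also give short proofs of the accompanying restrictions on domains, on continuous scoring functions and on linear scoring functions.
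\end{abstract}

\end{frontmatter}

\section{Introduction}
A neural network that receives evidence from several sources usually merges it with a pooling operator $\diamond$. Suppose that each embedding $\mathbf{e}\in\mathbb{R}^n$ stands for a subset $\Gamma(\mathbf{e})$ of some set of properties $\mathcal{P}$. If pooling is neither to lose nor to invent evidence, we need $\Gamma(\mathbf{e}\diamond\mathbf{f})=\Gamma(\mathbf{e})\cup\Gamma(\mathbf{f})$. Schockaert \cite{schockaert} named this the \emph{epistemic pooling principle} and studied it for four common operators. Assuming that every state has an encoding, he established the following:
\begin{itemize}
\item Each of the four operators can satisfy the principle, but only if $n\geq|\mathcal{P}|$. For some of them, the domain must be restricted or the scoring functions must be discontinuous.
\item Except in two cases, linear scoring functions cannot test whether several properties hold together.
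\item With $K$ non-zero certainty levels, the bound rises to $K|\mathcal{P}|$ for every operator other than max-pooling.
\end{itemize}
The dimension bound in the first item is the central result, and it is our main subject. In \cite{schockaert} it is obtained from nine lemmas and two auxiliary propositions. For averaging, the regions in which a property holds and fails are both shown to be convex, after which the hyperplane separation theorem is applied inductively. For max-pooling, the closures of the negative regions are shown to be boxes, whose bounds are then compared. We are not aware of any other proof.

We show that this analysis of regions can be dispensed with. Take one vector for each property, leave one of them out, and pool the rest. If there are too few dimensions, then for some choice of the omitted vector we can write down a second way of reaching the same pool, this time starting from the omitted vector. The pool then both has and lacks that vector's property. The complete proof consists of Lemma~\ref{lemKey} and Theorem~\ref{thmMain}.

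Section~\ref{secExample} shows the idea in the plane and Section~\ref{secSetting} gives the definitions. The three items above are then proved in Sections~\ref{secMain}, \ref{secLinear} and~\ref{secWeighted}, respectively. Section~\ref{secRelated} explains which ingredients come from earlier work.

\section{An illustrative example}\label{secExample}
Let us try to encode three properties $p,q,r$ in a convex subset of the plane, with averaging as the pooling operator. Suppose that $(0,0)$, $(1,0)$, $(0,1)$ and $\mathbf{e}=(\sqrt2,\sqrt3)$ encode $\emptyset$, $\{p\}$, $\{q\}$ and $\{r\}$. Averaging $(1,0)$ with $(0,1)$, and the result with $(0,0)$, gives $\mathbf{c}=(\frac14,\frac14)$. This vector must therefore encode $\{p,q\}$. Now consider
$$
\mathbf{y}=\tfrac17\,(2-\sqrt2,\;2-\sqrt3)
$$
It lies in the triangle spanned by the first three vectors, so it is a valid embedding. If we start from $\mathbf{e}$ and average with $\mathbf{y}$ three times, we arrive at $\frac18\mathbf{e}+\frac78\mathbf{y}=\mathbf{c}$. Hence $\mathbf{c}$ has property $r$, a contradiction. At no point did we need to know what $\mathbf{y}$ encodes. This is why the shape of the regions plays no role.

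\section{Problem setting}\label{secSetting}
We work in the framework of \cite{schockaert}. Let $\mathcal{P}$ be a finite set of properties and let $X\subseteq\mathbb{R}^n$ be a set of embeddings which is closed under $\diamond$. A map $\Gamma:X\to2^{\mathcal{P}}$ assigns an \emph{epistemic state} to each embedding. It is \emph{exhaustive} if it is surjective, and it satisfies the epistemic pooling principle if
\begin{align}\label{eqPool}
\Gamma(\mathbf{e}\diamond\mathbf{f})=\Gamma(\mathbf{e})\cup\Gamma(\mathbf{f})\qquad\text{for all }\mathbf{e},\mathbf{f}\in X
\end{align}
Both conditions survive when all states are intersected with a fixed subset of $\mathcal{P}$. Our lower bound therefore also rules out infinite sets of properties.

\paragraph{Strict and weak semantics}
States are read off using scoring functions $\gamma_p:\mathbb{R}^n\to\mathbb{R}$. We have $p\in\Gamma(\mathbf{e})$ iff $\gamma_p(\mathbf{e})>0$ under the \emph{strict} semantics, and iff $\gamma_p(\mathbf{e})\geq0$ under the \emph{weak} semantics. Every map $\Gamma$ arises under either semantics from scores with values $\pm1$. The distinction thus only matters when the scores have to be continuous or linear.

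\paragraph{Pooling operators}
We consider the following operators and domains:
\begin{center}
\begin{tabular}{lll}
\textbf{Average:} & $\mathbf{e}\diamond\mathbf{f}=(\mathbf{e}+\mathbf{f})/2$ & $X$ convex\\
\textbf{Summation:} & $\mathbf{e}\diamond\mathbf{f}=\mathbf{e}+\mathbf{f}$ & $X$ convex and closed under $\diamond$\\
\textbf{Max-pooling:} & $(\mathbf{e}\diamond\mathbf{f})_i=\max(e_i,f_i)$ & $X$ closed under $\diamond$\\
\textbf{Hadamard:} & $(\mathbf{e}\diamond\mathbf{f})_i=e_if_i$ & $X=\mathbb{R}^n$ or $X=[0,\infty)^n$
\end{tabular}
\end{center}
These assumptions are in force throughout. They include all domains for which the bound is stated in \cite{schockaert}, where $X$ is a convex cone for summation, and $X=\mathbb{R}^n$ or $X=(-\infty,z]^n$ for max-pooling.

\section{Realizability of epistemic pooling}\label{secMain}
We first prove the dimension bound and check that it is attained. We then determine when the whole space, or continuous scores, can be used. Table~\ref{tabScores} gives an overview.

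\subsection{Number of dimensions}

\begin{lemma}\label{lemKey}
Suppose that \eqref{eqPool} holds. Let $F\subseteq X$ be finite and non-empty, and let $\mathbf{e}\in X$ have a property $p$ which no member of $F$ has.
\begin{enumerate}
\item[(a)] For averaging and summation, $\mathbf{e}$ is not an affine combination of $F$.
\item[(b)] For max-pooling, there is a coordinate $i$ such that $e_i>f_i$ for all $\mathbf{f}\in F$.
\item[(c)] For the Hadamard product, there is a coordinate $i$ such that $e_i=0$ and $f_i\neq0$ for all $\mathbf{f}\in F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf{c}$ be the result of pooling the members of $F$ one after another. By \eqref{eqPool}, $\mathbf{c}$ lacks $p$, whereas every vector reached from $\mathbf{e}$ by pooling with elements of $X$ has $p$. In each case, we assume that the conclusion fails and reach $\mathbf{c}$ from $\mathbf{e}$.

\emph{Average.} Here $\mathbf{c}=\sum_{\mathbf{f}\in F}w_{\mathbf{f}}\,\mathbf{f}$, with positive weights that sum to 1. Assume that $\mathbf{e}=\sum_{\mathbf{f}\in F}a_{\mathbf{f}}\,\mathbf{f}$ with $\sum_{\mathbf{f}}a_{\mathbf{f}}=1$. Choose $t=2^{-k}$, with $k\geq1$, so small that $ta_{\mathbf{f}}\leq w_{\mathbf{f}}$ for all $\mathbf{f}\in F$. Then
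$$
\mathbf{y}=\frac{\mathbf{c}-t\mathbf{e}}{1-t}=\sum_{\mathbf{f}\in F}\frac{w_{\mathbf{f}}-ta_{\mathbf{f}}}{1-t}\,\mathbf{f}
$$
is a convex combination of $F$, so $\mathbf{y}\in X$. Starting from $\mathbf{e}$ and averaging $k$ times with $\mathbf{y}$ gives $t\mathbf{e}+(1-t)\mathbf{y}=\mathbf{c}$.

\emph{Summation.} The midpoint $\mathbf{h}$ of any $\mathbf{u},\mathbf{v}\in X$ lies in $X$, and
\begin{align}\label{eqSumAvg}
\Gamma(\mathbf{h})=\Gamma(\mathbf{h}+\mathbf{h})=\Gamma(\mathbf{u}+\mathbf{v})=\Gamma(\mathbf{u})\cup\Gamma(\mathbf{v})
\end{align}
Thus \eqref{eqPool} also holds for averaging, and the previous case applies.

\emph{Max-pooling.} If there is no such coordinate, then $e_i\leq c_i$ for all $i$, so $\mathbf{e}\diamond\mathbf{c}=\mathbf{c}$.

\emph{Hadamard product.} If there is no such coordinate, then $e_i=0$ implies $c_i=0$. Put $y_i=c_i/e_i$ when $e_i\neq0$, and $y_i=0$ otherwise. Then $\mathbf{y}\in X$ and $\mathbf{e}\diamond\mathbf{y}=\mathbf{c}$.
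\end{proof}

\begin{theorem}\label{thmMain}
Suppose that $\Gamma$ is exhaustive and satisfies \eqref{eqPool} for one of the four pooling operators. Then $n\geq|\mathcal{P}|$.
\end{theorem}
\begin{proof}
Let $\mathcal{P}=\{p_1,\dots,p_m\}$ and choose $\mathbf{v}_0,\mathbf{v}_1,\dots,\mathbf{v}_m\in X$ with states $\emptyset,\{p_1\},\dots,\{p_m\}$. For each $j\geq1$, apply Lemma~\ref{lemKey} with $\mathbf{e}=\mathbf{v}_j$ and with $F$ consisting of the other $m$ vectors.

In case (a), none of $\mathbf{v}_1-\mathbf{v}_0,\dots,\mathbf{v}_m-\mathbf{v}_0$ is a linear combination of the others, so $m\leq n$. In cases (b) and (c), each of $\mathbf{v}_1,\dots,\mathbf{v}_m$ has a coordinate in which it alone is largest, or in which it alone is zero. These $m$ coordinates are distinct, so again $m\leq n$.
\end{proof}

The bound is attained by giving each property its own coordinate, as in Table~\ref{tabScores}. These encodings are exhaustive because the coordinates can be chosen independently. They satisfy \eqref{eqPool} because a sum or average of two non-negative numbers is positive iff one of them is, a maximum passes a threshold iff one of its arguments does, and a product is zero iff one of its factors is.

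\begin{table}
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Operator} & \textbf{Domain} & \textbf{Strict semantics} & \textbf{Weak semantics}\\
\midrule
Average, summation & $[0,\infty)^n$ & $x_i$ & --\\
\midrule
Max-pooling & $\mathbb{R}^n$ & $x_i$ & $x_i$\\
 & $(-\infty,z]^n$ & $x_i-z+1$ & $x_i-z$\\
\midrule
Hadamard & $\mathbb{R}^n$ & -- & $-x_i^2$\\
 & $[0,\infty)^n$ & -- & $-x_i$\\
\bottomrule
\end{tabular}
\caption{Continuous scores $\gamma_{p_i}(\mathbf{x})$ which attain $n=|\mathcal{P}|$, following \cite{schockaert}. A dash means that continuous scores are impossible (Proposition~\ref{propTrivial}). In those cases, the map $\Gamma$ from the other column can still be realised with scores $\pm1$.\label{tabScores}}
\end{table}

\subsection{Domains and continuity}

\begin{proposition}\label{propTrivial}
Suppose that \eqref{eqPool} holds and let $p\in\mathcal{P}$. In each of the following cases, $p$ holds everywhere on $X$ or nowhere, so $\Gamma$ is not exhaustive:
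\begin{enumerate}
\item[(a)] averaging or summation, with $X=\mathbb{R}^n$;
\item[(b)] averaging or summation, with the weak semantics and $\gamma_p$ continuous;
\item[(c)] the Hadamard product, with the strict semantics and $\gamma_p$ continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eqSumAvg}, summation reduces to averaging. Let $p$ hold at $\mathbf{e}$. We show that it holds at every $\mathbf{f}\in X$.

(a) We have $\mathbf{f}=\mathbf{e}\diamond(2\mathbf{f}-\mathbf{e})$.

(b) Repeated averaging with $\mathbf{f}$ gives $\gamma_p(\mathbf{f}+2^{-k}(\mathbf{e}-\mathbf{f}))\geq0$ for all $k$. By continuity, $\gamma_p(\mathbf{f})\geq0$.

(c) The property holds at $\mathbf{e}\diamond\mathbf{0}=\mathbf{0}$. By continuity, it holds at $(\varepsilon,\dots,\varepsilon)$ for some $\varepsilon>0$, and hence at $(\varepsilon,\dots,\varepsilon)\diamond(\mathbf{f}/\varepsilon)=\mathbf{f}$.
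\end{proof}

\section{Propositional reasoning with linear scoring functions}\label{secLinear}
To model propositional knowledge, one lets each property express that a particular possible world has been ruled out. A formula is then entailed when all its countermodels have been ruled out. Checking entailment thus amounts to testing whether $\mathcal{Q}\subseteq\Gamma(\mathbf{e})$ for some $\mathcal{Q}\subseteq\mathcal{P}$. A score $\gamma_{\mathcal{Q}}$ is \emph{faithful} if, on $X$, this inclusion is equivalent to $\gamma_{\mathcal{Q}}(\mathbf{e})>0$ (strict semantics) or to $\gamma_{\mathcal{Q}}(\mathbf{e})\geq0$ (weak semantics). The question is whether all the scores $\gamma_p$ and $\gamma_{\mathcal{Q}}$ can be linear, where we allow a constant term. The following obstruction does not depend on the pooling operator.

\begin{proposition}\label{propLinear}
Suppose that $\Gamma$ is exhaustive, that $|\mathcal{Q}|\geq2$, and that $\gamma_r$ is linear for every $r\in\mathcal{Q}$. In either of the following cases, no faithful $\gamma_{\mathcal{Q}}$ is linear:
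\begin{enumerate}
\item[(a)] the semantics is strict and $X$ is convex;
\item[(b)] the semantics is weak and $X=\mathbb{R}^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
A linear score that rejects two points also rejects their midpoint. It therefore suffices to find two points of $X$ which each lack a property from $\mathcal{Q}$, while their midpoint has them all. Take distinct $p,q\in\mathcal{Q}$ and vectors $\mathbf{u},\mathbf{a},\mathbf{b}$ with states $\mathcal{Q}$, $\mathcal{Q}\setminus\{p\}$ and $\mathcal{Q}\setminus\{q\}$.

(a) Since $\gamma_p(\mathbf{a})\leq0<\gamma_p(\mathbf{u})$, the segment from $\mathbf{a}$ to $\mathbf{u}$ contains a point $\mathbf{a}'$ with $\gamma_p(\mathbf{a}')=0$. For $r\in\mathcal{Q}\setminus\{p\}$, the score $\gamma_r$ is positive at both endpoints, and hence at $\mathbf{a}'$. Obtain $\mathbf{b}'$ from $\mathbf{b}$ and $q$ in the same way. Then $\mathbf{a}'$ lacks $p$ and $\mathbf{b}'$ lacks $q$, but every $\gamma_r$ with $r\in\mathcal{Q}$ is positive at their midpoint.

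(b) We have $\gamma_p(\mathbf{a})<\gamma_p(\mathbf{b})$ and $\gamma_q(\mathbf{b})<\gamma_q(\mathbf{a})$. For large $t$, it follows that $\mathbf{u}+t(\mathbf{a}-\mathbf{b})$ lacks $p$ and that $\mathbf{u}-t(\mathbf{a}-\mathbf{b})$ lacks $q$. Their midpoint is $\mathbf{u}$.
\end{proof}

Under the weak semantics, averaging and summation are already excluded by Proposition~\ref{propTrivial}(b). Of the settings in \cite{schockaert}, this leaves max-pooling on $(-\infty,z]^n$ and the Hadamard product on $[0,\infty)^n$, both with the weak semantics. In these two cases, the scores in Table~\ref{tabScores} are linear and non-positive on $X$. A sum of such scores is non-negative iff every term is, so $\gamma_{\mathcal{Q}}=\sum_{p\in\mathcal{Q}}\gamma_p$ is linear and faithful. These are therefore exactly the two exceptions.

\section{Weighted epistemic states}\label{secWeighted}
A weighted state gives each property a certainty level from $\{0,\dots,K\}$. For $1\leq\ell\leq K$, the level of $p$ at $\mathbf{e}$ is at least $\ell$ iff $\gamma_p(\mathbf{e})>\ell-1$, with $\geq$ replacing $>$ under the weak semantics. The weighted pooling principle requires the level of each property at $\mathbf{e}\diamond\mathbf{f}$ to be the larger of its levels at $\mathbf{e}$ and $\mathbf{f}$. This is precisely \eqref{eqPool} for the map
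$$
\Gamma(\mathbf{e})=\{(p,\ell)\in\mathcal{P}\times\{1,\dots,K\}\mid\text{the level of $p$ at $\mathbf{e}$ is at least $\ell$}\}
$$
Lemma~\ref{lemKey} applies to this map, since it does not assume exhaustiveness.

\begin{proposition}\label{propWeighted}
Suppose that the weighted pooling principle holds for averaging, summation or the Hadamard product, and that every weighted state is encoded by some vector in $X$. Then $n\geq K|\mathcal{P}|$.
\end{proposition}
\begin{proof}
Let $m=K|\mathcal{P}|$. Start with all levels at 0, and raise one level by one unit at a time until all levels equal $K$. Let $\mathbf{v}_0,\dots,\mathbf{v}_m$ encode the successive states. For $j\geq1$, the vector $\mathbf{v}_j$ has a pair $(p,\ell)$ which none of its predecessors has, so we can apply Lemma~\ref{lemKey} with $F=\{\mathbf{v}_0,\dots,\mathbf{v}_{j-1}\}$. For averaging and summation, each of the $m$ steps increases the dimension of the affine hull. For the Hadamard product, each step produces a zero in a coordinate where no earlier vector had one. In both cases $m\leq n$.
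\end{proof}

For max-pooling, $|\mathcal{P}|$ dimensions still suffice. With $X=\mathbb{R}^n$ and $\gamma_{p_i}(\mathbf{x})=x_i$, the level of $p_i$ is a non-decreasing function of $x_i$, so the weighted principle holds. Level $\ell$ is obtained at $x_i=\ell-\frac12$.

\section{Discussion and related work}\label{secRelated}

\subsection{Comparison with the original proof}
Up to the slightly weaker assumptions on $X$, Theorem~\ref{thmMain}, Propositions~\ref{propTrivial}--\ref{propWeighted} and the constructions are due to Schockaert \cite{schockaert}. Several of our steps also appear there. He uses repeated halving to study interior points of $X$, reduces summation to averaging (through a lemma on scale invariance), and treats the Hadamard product with coordinatewise quotients and a count of zero coordinates. Our proofs of Proposition~\ref{propTrivial}(a,b) are essentially his, and that of Proposition~\ref{propLinear}(a) is a shortened version of his argument.

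The simplification comes from aiming at a single vector, the pool $\mathbf{c}$ of a finite set. For averaging, the explicit vector $\mathbf{y}$ replaces the two convexity lemmas, the boundary lemma and the induction on separating hyperplanes. For max-pooling, the identity $\mathbf{e}\diamond\mathbf{c}=\mathbf{c}$ replaces the study of closures, boxes and their endpoints. For the Hadamard product, no union law for index sets is needed. The weighted bound no longer requires the argument to be repeated.

The intermediate descriptions of regions in \cite{schockaert} are of independent interest, and we have not rederived all of them. The main one for averaging does follow at once. Suppose that $p$ holds at $\mathbf{e}$. By Lemma~\ref{lemKey}(a), the affine hull of the vectors lacking $p$ misses $\mathbf{e}$, so these vectors lie in a hyperplane. They also lie on the boundary of $X$: if $\mathbf{c}$ is an interior point, then $(\mathbf{c}-t\mathbf{e})/(1-t)\in X$ for small $t=2^{-k}$, so $\mathbf{c}$ can be reached from $\mathbf{e}$.

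\subsection{Faces of convex sets}
The vector $\mathbf{y}$ comes from a standard device in convex analysis: a segment which ends at a relative interior point of a convex set can be prolonged within that set \cite[Section~6]{rockafellar}. Lemma~\ref{lemKey}(a) is the midpoint version of the familiar fact that a face of a convex set contains every point of the set that lies in the face's affine hull. In algebraic language, the vectors lacking a property form a \emph{wall} for the midpoint operation. Matczak, Mu\'cka and Romanowska \cite{matczak} relate such walls to faces in the case of dyadic polytopes. Our proof does not rely on these results.

\subsection{Representing functions on sets}
The counting step for max-pooling is the one behind the critical point sets of PointNet \cite[Theorem~2]{qi}: a coordinatewise maximum in $\mathbb{R}^n$ is determined by at most $n$ of its arguments. Wagstaff et al.\ \cite{wagstaff} give dimension lower bounds for representing set functions by sum-pooling and max-pooling. Their bound for summation assumes continuity, without which a single dimension can suffice.

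Theorem~\ref{thmMain} makes no continuity assumption. Instead, it is the convexity of $X$ that excludes one-dimensional encodings, and this assumption cannot be dropped. Indeed, let $\theta_1,\dots,\theta_m\in\mathbb{R}$ be linearly independent over $\mathbb{Q}$, and let $X$ consist of their combinations with non-negative rational coefficients. Then $\Gamma(\sum_ja_j\theta_j)=\{p_j\mid a_j>0\}$ is exhaustive and satisfies \eqref{eqPool} for both averaging and summation, although $n=1$.

\section{Conclusions}
Under the epistemic pooling principle, a vector that adds a property to a finite collection must leave its affine hull, exceed it in some coordinate, or introduce a new zero, depending on the operator. Counting how often this can happen in $\mathbb{R}^n$ gives the dimension bounds, for both ordinary and weighted epistemic states. The limitations on linear scoring functions come down to a limit argument and two midpoint constructions.

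\end{document}
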